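\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),font=\normalfont}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathfrak F}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\br}[1]{\langle#1\rangle}

\title{Adaptation and Saturation in Variational Poisson Denoising on the Torus}
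\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\textbf{Abstract.}
We prove convergence rates for the denoising method which minimizes a Sobolev norm of order $\theta\ge0$ subject to Poisson likelihood ratio constraints on cubes. The image lives on a periodic $d$-dimensional grid and is H\"older continuous and bounded away from zero. If all translates of cubes at all scales are tested and $d\le4+6\theta$, the method attains, in probability and up to logarithms, the minimax rates in $L^2$ and $H^\theta$ for every $L^2$-smoothness
\[
\theta<s\le s_*:=2\theta+\frac{d+1}2+\frac{d-1}{4\theta+2}.
\]
On sufficiently fine grids, $s_*$ is the exact saturation order in $H^\theta$. In contrast, for a polynomial range of grid sizes, every system of cubes with polylogarithmic overlap per scale saturates in $L^2$ at smoothness $2\theta+1$ at the latest. For $d\ge2$, the seemingly redundant constraints thus improve the exponent of the rate. The upper bounds also hold for augmented Lagrangian iterates which pass an explicit termination test.
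\par}

\section{Introduction}

In photon-limited imaging, an intensity has to be recovered from counts. Let $G:=(n^{-1}\Z/\Z)^d$ be the grid of $n^d$ pixels in the torus $\R^d/\Z^d$, and let $\hat u\colon G\to(0,\infty)$ be the unknown image. For an exposure $t>0$, we observe independent random variables
\[
N(x)\sim\operatorname{Poi}\bigl(tn^{-d}\hat u(x)\bigr),\qquad x\in G.
\]
The noisy image is $Z:=n^dN/t$, and $\xi:=Z-\hat u$ is the noise. We study reconstructions of $\hat u$ as $t\to\infty$, where $n$ may grow with $t$.

\subsection{Problem statement}

A \emph{cube} of side $\ell\in n^{-1}\Z\cap(0,\frac12]$ is a set $B=x+Q_\ell\subset G$ with $Q_\ell:=\{0,\frac1n,\dots,\ell-\frac1n\}^d$. Its volume is $|B|:=\ell^d$, and $u_B$ is the mean of $u$ over $B$. Given a set $S$ of side lengths, let $\mathcal B$ consist of \emph{all} cubes with side in $S$. For $\theta\ge0$ and thresholds $\kappa_\ell>0$, the variational Poisson denoising problem reads
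\begin{equation}\label{eq:VPD}\tag{VPD}
\min_{u\in\R^G}\ \norm u_\theta^2\quad\text{s.t.}\quad 2t|B|\,\eta(Z_B,u_B)\le\kappa_\ell^2\quad\forall B\in\mathcal B .
\end{equation}
Here and below, $\ell$ is the side of $B$, and $\norm\cdot_\theta$ is the discrete $H^\theta$-norm. The Kullback--Leibler divergence is $\eta(a,b):=b-a+a\log(a/b)$ for $a,b>0$, with $\eta(0,b):=b$ for $b\ge0$ and $\eta:=\infty$ otherwise. Since $Z$ is feasible, \eqref{eq:VPD} has a unique solution $\bar u$.

The model goes back to Frick, Marnitz, and Munk \cite{FMM12,FMM13}. In the above form, it is the problem which Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner \cite{KKMWW} solve by augmented Lagrangian methods, except that our cubes may wrap around the boundary. Their experiments use $d=2$, $\theta=0.01$, and more than $3.5$ million squares on $266^2$ pixels. The statistical guarantee stated there is that suitable thresholds give $\norm{\bar u}_\theta\le\norm{\hat u}_\theta$ with prescribed probability. This leaves two questions. How close is $\bar u$ to $\hat u$, especially if the objective promotes almost no smoothness? And does the heavy overlap of the squares, which makes the problem so expensive, improve the reconstruction?

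\subsection{Rates for multiscale estimators}

Estimators of this type originate in the work of Nemirovski \cite{Nem85}, see \cite{HLM22} for a survey. The closest earlier analysis is that of Grasmair, Li, and Munk \cite{GLM18}, who treat sub-Gaussian regression on the torus with a Sobolev penalty of integer order $k>d/2$. They obtain minimax rates up to logarithms at smoothness $s=k$. For $d=1$, they also prove adaptation, in all $L^q$-losses, to $s\in[1,k]\cup[k+1,2k]$ with suitable integrability indices. Their tool for $s>k$ is an approximate source condition. Nearly minimax rates for a total variation penalty, over bounded functions of bounded variation, are due to del \'Alamo, Li, and Munk \cite{ALM21}.

These results are already valid for dyadic cubes and do not detect any benefit of overlap. Accordingly, sparse systems are recommended in \cite[Remark~3.4]{GLM18}, and such systems are known to suffice for optimal detection \cite{RW13}. On the other hand, \cite[Section~1.3]{ALMW20} records the rule of thumb that more redundant systems give better estimators. For wavelet thresholding, a gain from translation invariance was observed by Coifman and Donoho \cite{CD95}.

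\subsection{Our contributions}

Put
\[
\gamma_*:=\frac{d+2\theta}{2+4\theta}\in\Bigl[\frac12,\frac d2\Bigr],\qquad
s_*:=2\theta+\frac d2+\gamma_*=2\theta+\frac{d+1}2+\frac{d-1}{4\theta+2}.
\]
We work under Assumption~\ref{ass}. It requires a H\"older continuous image bounded away from zero and side lengths at all scales, and it admits the thresholds of \cite{KKMWW}. The following bounds hold with probability tending to one and up to powers of $\log t$.
\begin{enumerate}
\item \emph{Adaptation} (Theorem~\ref{thm:rate}). If $d\le4+6\theta$ and $\hat u$ has $L^2$-smoothness $s\in(\theta,s_*]$, then $\norm{\bar u-\hat u}_\tau^2$ is at most $t^{-2(s-\tau)/(2s+d)}$ for $0\le\tau\le\theta$. This is the minimax rate on grids fine enough to resolve it. The condition on $d$ holds if $d\le4$, and also if $\theta>d/2$. For $d>4+6\theta$, we reach $s=2\theta+d/2+2$.
\item \emph{Saturation} (Theorem~\ref{thm:sat}). If $n\ge t^{1/(3+4\theta)}$, then even for $\hat u\equiv1$, the error $\norm{\bar u-\hat u}_\theta^2$ is at least $t^{-(2+2\theta)/(3+4\theta)}$. This dimension-free rate is the one in (a) for $s=s_*$ and $\tau=\theta$.
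\item \emph{Overlap is necessary} (Theorem~\ref{thm:sparse}). Let $t^{1/(d+1)}\le n\le t^{1/d}$, and replace $\mathcal B$ by any system with polylogarithmic overlap per scale. Then, for a fixed analytic image, the $L^2$-error is no better than the rate for $s=2\theta+1$. For $d\ge2$, this is polynomially worse than (a).
\end{enumerate}
For instance, let $d=2$ and $\theta=0$, so that the objective is the plain $L^2$-norm. With all squares, the method adapts up to two derivatives and reaches the squared error $t^{-2/3}$. With dyadic squares, it cannot beat $t^{-1/2}$ on the image in (c). As far as we know, no published rate for a Sobolev-penalized estimator of this type goes beyond smoothness $2\theta+1$.

The upper bound does not use a source condition. Instead, we compare $\bar u$ with an average of its own translates. This idea comes from regularity theory for elliptic equations and variational inequalities \cite{Nir55,BS68}. The obstacle here is that the noise destroys the translation invariance of the feasible set. We restore feasibility by fitting the noise on a weighted hyperbolic cross, see \cite{DTU18} for such sets, and by giving the averaging kernel a heavy tail, which creates enough slack at every scale.

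Section~\ref{sec:upper} proves the upper bound and transfers it to augmented Lagrangian iterates. Section~\ref{sec:lower} contains the two lower bounds, and Section~\ref{sec:end} lists what remains open.

\subsection{Notation}

For $\omega\in\Z^d\cap(-\frac n2,\frac n2]^d$, let $\F u(\omega):=n^{-d}\sum_xu(x)e^{-2\pi i\omega\cdot x}$, and set
\[
(u,v)_\tau:=\sum_\omega(1+|\omega|^2)^\tau\,\F u(\omega)\overline{\F v(\omega)},\qquad\norm u_\tau^2:=(u,u)_\tau .
\]
Thus $(u,v):=(u,v)_0$ is the normalized $L^2$-product. The maximum norm is $\norm\cdot_\infty$. We write $\br\omega:=\max(1,|\omega|_\infty)$, also for scalars. The symbol of the moving average $A_\ell u(x):=u_{x+Q_\ell}$ has modulus
\begin{equation}\label{eq:symbol}
\prod_{i=1}^d\left|\frac{\sin(\pi\ell\omega_i)}{n\ell\sin(\pi\omega_i/n)}\right| .
\end{equation}
The $i$-th factor is at most $\min(1,1/(2\ell|\omega_i|))$, and it is at least $2/\pi$ if $\ell|\omega_i|\le\frac12$.

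We abbreviate
\[
L:=\log t,\qquad\sigma:=t^{-1/2},\qquad\sigma_\ell:=\sigma\ell^{-d/2},\qquad\pen(\ell):=\sqrt{2d\log(1/\ell)} .
\]
Constants $c,C>0$ depend only on $d$, $\theta$, the smoothness $s$, and the number $M$ below, and $t$ is large in terms of these. We write $X\lesssim Y$ for $X\le L^CY$, so \emph{this symbol hides logarithms}. ``With high probability'' means with probability tending to one as $t\to\infty$, uniformly over all admissible $n$, systems of cubes, thresholds, and images.

\section{Convergence rates for translation-invariant constraints}\label{sec:upper}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
For some fixed $M\ge4$, we have:
\begin{enumerate}
\item $2\le n\le t^M$;
\item $S\cap[\rho/8,\rho]\ne\emptyset$ for each $\rho\in[1/n,1]$;
\item $\pen(\ell)+1/M\le\kappa_\ell\le M\sqrt L$ for all side lengths $\ell$;
\item $1/M\le\hat u\le M$ and $|\hat u(x)-\hat u(x')|\le M\dist(x,x')^{1/M}$ for $x,x'\in G$.
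\end{enumerate}
\end{assumption}

Part (a) allows the expected count per pixel to tend to zero. Dyadic side lengths satisfy (b), so that $O(n^d\log n)$ constraints suffice. Part (c) covers the scale-calibrated thresholds of \cite{DS01,KMW20,KKMWW} with any fixed positive critical value. We do not assume that $\hat u$ is feasible.

Throughout this section, we fix $s>\theta$ and set
\[
h:=t^{-1/(2s+d)},\qquad\text{so that}\quad\sigma=h^{s+d/2},\quad\sigma_h=h^s .
\]

\subsection{The admissible intervals}

As in \cite[Section~3.1]{KKMWW}, we write the constraints in affine form. For $a\ge0$, define $\beta^\pm_\ell(a)\ge0$ by
\[
\{b\,|\,2\eta(a,b)\le\kappa_\ell^2\sigma_\ell^2\}=[a-\beta_\ell^-(a),\,a+\beta_\ell^+(a)] .
\]
For $a=Z_B$, we denote this interval by $I_B=[\underline b_B,\overline b_B]$. The constraint on $B$ is $u_B\in I_B$.

\begin{lemma}\label{lem:width}
The functions $\beta_\ell^\pm$ are concave on $[0,\infty)$ and satisfy
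\begin{enumerate}
\item $\beta_\ell^\pm(a')\le\beta_\ell^\pm(a)(1+|a'-a|/a)$ for $a>0$ and $a'\ge0$,
\item $\beta_\ell^\pm(a)\le\kappa_\ell\sigma_\ell\sqrt a+\kappa_\ell^2\sigma_\ell^2$,
\item $\beta_\ell^\pm(a)\ge\min(\sigma_\ell,1)/(4M)$ for $a\ge1/(2M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Concavity holds because the sublevel sets of $\eta$ are convex in $\R^2$. A nonnegative concave function $\beta$ on $[0,\infty)$ is nondecreasing, and $\beta(a)/a$ is nonincreasing. This gives (a). Taylor's formula in the first argument yields
\begin{equation}\label{eq:eta}
\frac{(a-b)^2}{\max(a,b)}\le2\eta(a,b)\le\frac{(a-b)^2}{\min(a,b)} .
\end{equation}
The left inequality implies (b). The right one and $\kappa_\ell\ge1$ imply (c).
\end{proof}

\subsection{A smooth and strictly feasible image}

Let $\Pi$ be the orthogonal projection onto the frequencies in
\[
\Gamma:=\Bigl\{\omega\,\Big|\,\br\omega^{2\theta}\prod_{i=1}^d\br{\omega_i}\le h^{-d-2\theta}\Bigr\},
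\]
and put
\[
\tilde Z:=\hat u+\Pi\xi,\qquad\xi':=(I-\Pi)\xi=Z-\tilde Z .
\]
These objects are only used in the proofs.

\begin{lemma}\label{lem:cross}
We have $\#\Gamma\lesssim h^{-d}$ and $\sum_{\omega\in\Gamma}(1+|\omega|^2)^\theta\lesssim h^{-d-2\theta}$. For each cube $B$, the function $\varphi:=(I-\Pi)\one_B$ satisfies
\[
\norm\varphi_\infty\le CL^d,\qquad\norm\varphi_0\lesssim|B|^{1/2}(h/\ell)^{\gamma_*},\qquad(\hat u,\varphi^2)\le|B|\bigl(\hat u_B+C\ell^{1/(2M)}\bigr).
\]
\end{lemma}
\begin{proof}
Split the frequencies into $O(L^d)$ blocks $\{R_i\le\br{\omega_i}<2R_i\ \forall i\}$, where the $R_i$ are powers of two, and let $R:=\max_iR_i$. A block has at most $3^d\prod R_i$ elements. If it meets $\Gamma$, then $R^{2\theta}\prod R_i\le h^{-d-2\theta}$, and $\prod R_i\le R^d$ gives $\prod R_i\le h^{-d}$. This proves the claims on $\Gamma$.

By \eqref{eq:symbol}, $|\F\one_B(\omega)|\le\prod_i\min(\ell,1/\br{\omega_i})$. Summation over $\omega$ bounds $\norm\varphi_\infty$. Moreover, the sum of $|\F\one_B|^2$ over a block is at most $3^d|B|/Y$, where $Y:=\prod_i\max(\ell R_i,1/(\ell R_i))$. If the block is not contained in $\Gamma$, then
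\[
Y^{1+2\theta}\ge(\ell R)^{2\theta}\prod_i(\ell R_i)\ge\bigl(\ell/(2h)\bigr)^{d+2\theta}.
\]
Hence $1/Y\le(2h/\ell)^{2\gamma_*}$, and the bound on $\norm\varphi_0$ follows.

For the last bound, we may assume $B=Q_\ell$. With $\chi_j(x):=e^{2\pi ix_j}$,
\[
(\chi_j-1)\varphi=(I-\Pi)\bigl((\chi_j-1)\one_B\bigr)+(\Pi\chi_j-\chi_j\Pi)\one_B .
\]
The first term has norm at most $2\pi\ell|B|^{1/2}$. The second has the Fourier coefficient $(\one_\Gamma(\omega+e_j)-\one_\Gamma(\omega))\F\one_B(\omega)$ at $\omega+e_j$, with frequencies taken modulo $n$. On each line in direction $e_j$, at most two of these are nonzero. By Parseval's identity in the other coordinates, the second term has squared norm at most $2\ell^2\ell^{d-1}$. Thus $(\dist(\cdot,0)^2,\varphi^2)\le C\ell|B|$. We also have $\norm\varphi_0^2\le|B|$ and $\hat u(x)\le\hat u_B+C(\dist(x,0)+\ell)^{1/M}$, so H\"older's inequality completes the proof.
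\end{proof}

We use Bernstein's inequality for Poisson sums, see \cite{RB03}. For $\varphi\in\R^G$ and $z>0$, it gives
\begin{equation}\label{eq:bern}
\mathbb P\bigl[|(\xi,\varphi)|>z\sigma(\hat u,\varphi^2)^{1/2}+z^2\sigma^2\norm\varphi_\infty\bigr]\le2e^{-z^2/2}.
\end{equation}

\begin{lemma}\label{lem:noise}
With high probability, the following bounds hold for all cubes $B$ and all $\omega$:
\begin{enumerate}
\item $|\xi_B|\le CL(\sigma_\ell+\sigma_\ell^2)$, and in particular $Z_B\ge1/(2M)$ if $\ell\ge h$,
\item $|\F\xi(\omega)|\lesssim\sigma$, $\norm{\Pi\xi}_\theta\lesssim h^{s-\theta}$, and $\norm{\Pi\xi}_\infty\lesssim h^s$,
\item $|\xi'_B|\lesssim\sigma_\ell(h/\ell)^{\gamma_*}$ if $\ell\ge h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply \eqref{eq:bern} with $z=C\sqrt L$ to the functions $\one_B/|B|$ and $(I-\Pi)\one_B/|B|$, to the real and imaginary parts of the characters, and to the translates of the convolution kernel of $\Pi$. The number of these functions is polynomial in $t$. Both the squared $L^2$-norm and the maximum norm of the kernel equal $\#\Gamma$. All claims now follow from Lemma~\ref{lem:cross}. In (c), the second term of \eqref{eq:bern} is absorbed because $\sigma_\ell\le(h/\ell)^{d/2}\le(h/\ell)^{\gamma_*}$.
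\end{proof}

The next result needs the sharp constant in $\pen$. Its proof uses approximating sets, a standard device for scan statistics \cite{DS01,RW13}. Set $\epsilon:=L^{-2d-5}$.

\begin{proposition}\label{prop:feas}
With high probability, for all cubes $B$ and all $b\in\R$,
\begin{equation}\label{eq:strict}
|b-\tilde Z_B|\le\epsilon\min(\sigma_\ell,1)\quad\Longrightarrow\quad b\in I_B .
\end{equation}
For cubes of side $\ell\le\sqrt h$, the same holds with $\hat u$ in place of $\tilde Z$.
\end{proposition}
\begin{proof}
We work on the event of Lemma~\ref{lem:noise}. If $\ell>\sqrt h$, then $|\tilde Z_B-Z_B|\lesssim\sigma_\ell h^{1/4}$, and Lemma~\ref{lem:width}(c) yields \eqref{eq:strict}.

Now let $\ell\le\sqrt h$, so that $\pen(\ell)\ge c\sqrt L$. Choose $j$ with $2^j\le n\ell<2^{j+1}$, and let $m:=\max(1,\lfloor\epsilon2^j\rfloor)$. Round the $2d$ endpoints of $B$ inward and outward to the mesh $(m/n)\Z\cap[0,1)$. This gives rectangles $B^-\subset B\subset B^+$ with $|B^+\setminus B^-|\le C\epsilon|B|$, which equal $B$ if $m=1$. Group the cubes into classes according to $(j,B^-,B^+)$. For each $j$, there are at most $C\epsilon^{-2d}(n2^{-j})^d$ classes. With $z_j:=\pen(2^j/n)+1/(2M)$, we obtain
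\begin{equation}\label{eq:union}
\sum_{\text{classes}}e^{-z_j^2/2}\lesssim e^{-c\sqrt L},\qquad z_j\le\kappa_\ell-\frac1{2M}+o(1).
\end{equation}
In particular, the sum tends to zero. Let $b$ satisfy the hypothesis of \eqref{eq:strict}.

\emph{Case 1}: $t|B|\ge L^{2d+4}$, i.e., $\sigma_\ell\le L^{-d-2}$. In each class containing such cubes, fix one of them and call it $B^\circ$. By \eqref{eq:bern}, \eqref{eq:union}, and Lemma~\ref{lem:cross}, with high probability all these representatives satisfy
\[
|(\xi',\one_{B^\circ})|\le\sigma(\hat u_{B^\circ}|B^\circ|)^{1/2}(z_j+o(1)).
\]
By \eqref{eq:bern} with $z=C\sqrt L$, with high probability all cubes of this case satisfy
\[
|(\xi',\one_B-\one_{B^\circ})|\le C\sigma(L\epsilon|B|)^{1/2}+C\sigma^2L^{d+1}=o(\sigma|B|^{1/2}).
\]
Since $\hat u_{B^\circ}|B^\circ|=(1+O(\epsilon))\hat u_B|B|$, we find $|b-Z_B|\le\sigma_\ell\hat u_B^{1/2}(z_j+o(1))$. Both $Z_B$ and $b$ equal $\hat u_B+O(L^{-2})$. Hence \eqref{eq:eta} gives $2\eta(Z_B,b)\le\sigma_\ell^2(z_j+o(1))^2\le\kappa_\ell^2\sigma_\ell^2$.

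\emph{Case 2}: $t|B|<L^{2d+4}$. Let $N^\pm$ be the total count in $B^\pm$, and let $\mu^\pm$ be its mean. Chernoff's bound gives $\mathbb P[2\eta(N^\pm,\mu^\pm)>z^2]\le2e^{-z^2/2}$. By \eqref{eq:union}, with high probability $2\eta(N^\pm,\mu^\pm)\le z_j^2$ for all classes. Then \eqref{eq:eta} shows $N^\pm\le CL^{2d+4}$. Since $\norm{\Pi\xi}_\infty\le\epsilon$, the number $\nu:=t|B|b$ equals $(1+O(\epsilon))\mu^\pm$, and so
\[
\eta(N^\pm,\nu)-\eta(N^\pm,\mu^\pm)=\nu-\mu^\pm-N^\pm\log(\nu/\mu^\pm)=O(1/L).
\]
The count $t|B|Z_B$ lies between $N^-$ and $N^+$. Homogeneity and convexity of $\eta$ yield
\[
2t|B|\,\eta(Z_B,b)\le2\max_\pm\eta(N^\pm,\nu)\le z_j^2+O(1/L)\le\kappa_\ell^2 .
\]

Both cases remain valid with $\Pi$ replaced by $0$, which proves the last assertion.
\end{proof}

For the rest of this section, we work on the intersection $\mathcal E$ of the events from Lemma~\ref{lem:noise} and Proposition~\ref{prop:feas}. The remaining arguments are deterministic.

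\subsection{Averaging translates of the reconstruction}

For $\delta\in\R$, let
\[
\mathcal F_\delta:=\{u\in\R^G\,|\,\underline b_B-\delta\le u_B\le\overline b_B+\delta\ \ \forall B\in\mathcal B\}.
\]
Near feasibility alone controls the low frequencies of the error.

\begin{lemma}\label{lem:low}
Let $u\in\mathcal F_{1/t}$. Then $|(u-Z)_B|\lesssim\sigma_\ell+\sigma_\ell^2$ for $B\in\mathcal B$, and
\[
\sum_{|\omega|_\infty\le R}|\F(u-\hat u)(\omega)|^2\lesssim\sigma^2R^d\qquad\text{for }1\le R\le t^{1/d}.
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemmas~\ref{lem:width}(b) and~\ref{lem:noise}(a), and it then holds for $u-\hat u$ as well. Pick $\ell\in S\cap[\rho/8,\rho]$ for $\rho:=\max(1/(2R),1/n)$. On $\{|\omega|_\infty\le R\}$, the expression \eqref{eq:symbol} is at least $(2/\pi)^d$. Furthermore, $\sigma_\ell\le C\sigma R^{d/2}\le C$. Thus the sum is at most $C\norm{A_\ell(u-\hat u)}_\infty^2\lesssim\sigma^2R^d$.
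\end{proof}

We measure smoothness by the condition
\begin{equation}\label{eq:smooth}
\sum_{|\omega|_\infty\ge R}|\F\hat u(\omega)|^2\le M^2R^{-2s}\qquad\forall R\ge1 .
\end{equation}
It describes a ball of the discrete Besov space $B^s_{2,\infty}$ and thus covers Sobolev and H\"older smoothness of order $s$. The following proposition is the core of the paper.

\begin{proposition}\label{prop:K}
Let \eqref{eq:smooth} hold, let $h>1/n$, and suppose that
\[
\gamma:=s-2\theta-d/2\le\min(\gamma_*,2).
\]
Then there is a convolution operator $K$ such that
\begin{equation}\label{eq:comp}
\tilde Z+K(u-\tilde Z)\in\mathcal F_{-1/t}\qquad\forall u\in\mathcal F_{1/t},
\end{equation}
and such that the symbol $m$ of $I-K$ takes values in $[0,1]$ and satisfies
\begin{equation}\label{eq:m}
m(\omega)\lesssim(h\br\omega)^\gamma\ \text{ if }|\omega|_\infty\le1/h,\qquad m(\omega)\ge3/4\ \text{ otherwise.}
\end{equation}
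\end{proposition}
\begin{proof}
If $\gamma\le0$, take $K:=0$ and use Proposition~\ref{prop:feas}. From now on, let $\gamma>0$.

\emph{Preparations.} For $\rho\in S$, the operator $P_\rho:=A_\rho^*A_\rho$ averages translates with respect to a symmetric probability measure on $[-\rho,\rho]^d$, and $\norm{P_\rho y}_\infty\le\norm{A_\rho y}_\infty$ for all $y$. Its symbol $k_\rho\in[0,1]$ satisfies
\begin{equation}\label{eq:k}
1-k_\rho(\omega)\le C\min(1,\rho^2|\omega|^2)\le C(\rho|\omega|)^\gamma,\qquad k_\rho(\omega)\le\tfrac14\ \text{ if }\rho|\omega|_\infty\ge1 .
\end{equation}
Summation over dyadic shells of radius $R$, together with \eqref{eq:smooth} and the Cauchy--Schwarz inequality, gives
\[
\norm{P_\rho\hat u-\hat u}_\infty\le C\rho^\gamma\sum_RR^{\gamma+d/2-s}\lesssim\rho^\gamma .
\]
Let $u\in\mathcal F_{1/t}$, $w:=u-Z$, and $y:=u-\tilde Z=w+\xi'$. By Lemmas~\ref{lem:width}, \ref{lem:noise}, and~\ref{lem:low}, there is $\Lambda=L^C\ge1/\epsilon$, independent of $u$, such that for all $\rho\in S$ and all $B\in\mathcal B$ with $\ell\ge h$,
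\begin{equation}\label{eq:Lambda}
\begin{gathered}
\beta_\ell^\pm(Z_B)\ge\sigma_\ell/\Lambda,\qquad|w_B|,|y_B|\le\Lambda\sigma_\ell,\qquad|\xi'_B|\le\Lambda\sigma_\ell(h/\ell)^\gamma,\\
|(P_\rho Z-Z)_B|\le\Lambda(\rho^\gamma+\sigma_\ell)Z_B .
\end{gathered}
\end{equation}

\emph{The kernel.} Set
\[
D:=32\Lambda^4,\quad H:=2D(20\Lambda^2)^{1/\gamma}h,\quad J:=\lfloor\log_2(1/H)\rfloor,\quad\alpha:=\Lambda(J+1)H^\gamma .
\]
Then $H\lesssim h$ and $\alpha\lesssim h^\gamma$, so $H,\alpha\le\frac12$ for large $t$. For $0\le j\le J$, choose $\rho_j\in S\cap[2^jH/8,2^jH]$ and put $K_j:=P_{\rho_j}$. For $j>J$, put $K_j:=0$. Define
\[
K:=(1-\alpha)\sum_{j\ge0}a_jK_j,\qquad a_j:=(1-2^{-\gamma})2^{-j\gamma}.
\]
We have $\sum_{j\ge0}a_j=1$, $\sum_{j>J}a_j\le H^\gamma$, and $\Lambda\sum_{j\le J}a_j\rho_j^\gamma\le\alpha$. Since $\rho_j\ge h$, the bounds \eqref{eq:m} follow from \eqref{eq:k}.

\emph{Feasibility.} Put $v:=\tilde Z+Ky$ and fix $B\in\mathcal B$. If $j\le J$ and $2^jH\ge D\ell$, then $\rho_j\ge4\Lambda^4\ell$, and hence
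\begin{equation}\label{eq:slack}
\norm{K_jw}_\infty,\ \norm{K_jy}_\infty\le\Lambda\sigma_{\rho_j}\le\sigma_\ell/(2\Lambda).
\end{equation}

\emph{Case 1}: $\ell\le H/D$. Then \eqref{eq:slack} applies to all $j\le J$. As also $\Lambda\sigma_{\rho_j}\le\Lambda h^s\le\epsilon/2$, we get
\[
|v_B-\tilde Z_B|+1/t\le\epsilon\min(\sigma_\ell,1).
\]
Proposition~\ref{prop:feas} shows $v_B\pm1/t\in I_B$.

\emph{Case 2}: $\ell>H/D$, so that $\ell\ge h$. We verify the upper constraint. The lower one follows in the same way with $-w$ and $\beta_\ell^-$. Let $\beta:=\beta_\ell^+(Z_B)$ and note that $1/t\le\Lambda\sigma_\ell\beta$. Every translate $B'$ of $B$ belongs to $\mathcal B$, so $w_{B'}\le\beta_\ell^+(Z_{B'})+1/t$. We average these inequalities. Concavity of $\beta_\ell^+$, Lemma~\ref{lem:width}(a), and \eqref{eq:Lambda} give
\[
(K_jw)_B\le\beta_\ell^+\bigl((K_jZ)_B\bigr)+1/t\le\beta\bigl(1+\Lambda\rho_j^\gamma+2\Lambda\sigma_\ell\bigr)\qquad\text{for }j\le J .
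\]
Let $j_0\ge1$ be the least integer with $2^{j_0}H\ge D\ell$. For $j\ge j_0$, we have the better bound $(K_jw)_B\le\beta/2$, by \eqref{eq:slack} or because $K_j=0$. These indices carry the weight
\[
p:=\sum_{j\ge j_0}a_j=2^{-j_0\gamma}\ge\Bigl(\frac H{2D\ell}\Bigr)^\gamma=20\Lambda^2(h/\ell)^\gamma .
\]
Consequently,
\[
(Kw)_B/\beta\le(1-\alpha)(1-p/2+\alpha+2\Lambda\sigma_\ell)\le1-p/4+2\Lambda\sigma_\ell .
\]
Finally, $v-Z=Kw-(I-K)\xi'$, and $|((I-K)\xi')_B|\le2\Lambda^2(h/\ell)^\gamma\beta$ by \eqref{eq:Lambda}. Using $\sigma_\ell\le(h/\ell)^\gamma$, we arrive at
\[
\frac{(v-Z)_B+1/t}\beta\le1-\frac p4+5\Lambda^2(h/\ell)^\gamma\le1 .
\]
This proves \eqref{eq:comp}.
\end{proof}

\subsection{The error bound}

We call $u\in\mathcal F_{1/t}$ an \emph{approximate solution} of \eqref{eq:VPD} if $(u,v-u)_\theta\ge0$ for all $v\in\mathcal F_{-1/t}$. By the first-order optimality condition, $\bar u$ is an approximate solution.

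\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} and \eqref{eq:smooth} hold with
\[
\theta<s\le\min(s_*,\,2\theta+d/2+2),
\]
where the minimum equals $s_*$ if $d\le4+6\theta$. Then, with high probability, the solution of \eqref{eq:VPD} and all approximate solutions $u$ satisfy
\begin{equation}\label{eq:rate}
\norm{u-\hat u}_\tau^2\le(\log t)^C\,t^{-2(s-\tau)/(2s+d)}\qquad\forall\tau\in[0,\theta].
\end{equation}
\end{theorem}
\begin{proof}
We argue on $\mathcal E$. By Lemma~\ref{lem:low}, the frequencies $|\omega|_\infty\le1/h$ contribute $\lesssim h^{-2\tau}\sigma^2h^{-d}=h^{2(s-\tau)}$ to the left-hand side, which is the claimed rate. If $h\le1/n$, there are no other frequencies.

Otherwise, take $K$ and $m$ from Proposition~\ref{prop:K}. The symmetric bilinear form $[a,b]:=(a,(I-K)b)_\theta$ satisfies $0\le[a,a]\le\norm a_\theta^2$. Let $y:=u-\tilde Z$. Testing with $v:=\tilde Z+Ky$, for which $v-u=-(I-K)y$, gives $[u,y]\le0$. Split $\hat u=\hat u_1+\hat u_2$, where $\hat u_1$ contains the frequencies $|\omega|_\infty\le1/h$. Since $u=\hat u+\Pi\xi+y$,
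\[
[y,y]\le|[\hat u_1,y]|+\norm{\hat u_2+\Pi\xi}_\theta\,[y,y]^{1/2}.
\]
By \eqref{eq:smooth} and Lemma~\ref{lem:noise}(b), $\norm{\hat u_2+\Pi\xi}_\theta\lesssim h^{s-\theta}$. On the part of a shell $R\le\br\omega<2R$ with $|\omega|_\infty\le1/h$, Lemmas~\ref{lem:low} and~\ref{lem:noise}(b) give $\sum|\F y|^2\lesssim\sigma^2R^d$. By \eqref{eq:m}, this shell contributes
\[
\lesssim(hR)^\gamma R^{2\theta}\cdot R^{-s}\cdot\sigma R^{d/2}=\sigma h^\gamma=h^{2(s-\theta)}
\]
to $|[\hat u_1,y]|$. There are $O(L)$ dyadic shells, so $[y,y]\lesssim h^{2(s-\theta)}$. Now we use the lower bound in \eqref{eq:m} and $u-\hat u=y+\Pi\xi$ to obtain
\[
\sum_{|\omega|_\infty>1/h}(1+|\omega|^2)^\tau|\F(u-\hat u)(\omega)|^2\le Ch^{2(\theta-\tau)}\bigl([y,y]+\norm{\Pi\xi}_\theta^2\bigr)\lesssim h^{2(s-\tau)} .\qedhere
\]
\end{proof}

\begin{remark}
Without the logarithm, \eqref{eq:rate} is the classical minimax rate for our class, provided that $M\ge1/s$ and $n\ge Ct^{1/(2s+d)}$. The usual lower bound with bumps of width $h$, see \cite[Chapter~2]{Tsy09}, applies because, by \eqref{eq:eta}, the Kullback--Leibler divergence between the laws of the data for two admissible images is at most $Mt$ times their squared $L^2$-distance.
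\end{remark}

Next, we turn to the output of the algorithm from \cite{KKMWW}. Write the constraints as $g(u)\le0$, where $g$ has the components $u_B-\overline b_B$ and $\underline b_B-u_B$. For a penalty parameter $\varrho>0$ and a multiplier estimate $\lambda\ge0$, the augmented Lagrangian and the error measure used there are
\begin{align*}
\mathcal L_\varrho(u,\lambda)&:=\norm u_\theta^2+\frac1{2\varrho}\sum_i\bigl({\max}^2(0,\lambda_i+\varrho g_i(u))-\lambda_i^2\bigr),\\
V_\varrho(u,\lambda)&:=\max_i|\max(g_i(u),-\lambda_i/\varrho)| .
\end{align*}

\begin{corollary}\label{cor:ALM}
Under the assumptions of Theorem~\ref{thm:rate}, with high probability \eqref{eq:rate} holds for every $u$ for which there are $\varrho>0$ and $\lambda\ge0$ with
\[
\mathcal L_\varrho(u,\lambda)\le\min\mathcal L_\varrho(\cdot,\lambda)+\frac1{4n^dt^2},\qquad V_\varrho(u,\lambda)\le\frac1{2t}.
\]
\end{corollary}
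\begin{proof}
Let $u^+$ minimize $\mathcal L_\varrho(\cdot,\lambda)$. Strong convexity gives $\norm{u-u^+}_\theta\le n^{-d/2}/(2t)$. Hence $\norm{u-u^+}_\infty\le1/(2t)$ and $V_\varrho(u^+,\lambda)\le1/t$, so that $u^+\in\mathcal F_{1/t}$. Put $\lambda^+:=\max(0,\lambda+\varrho g(u^+))$. If $\lambda_i^+>0$, then $g_i(u^+)>-\lambda_i/\varrho$, and the bound on $V_\varrho$ gives $g_i(u^+)\ge-1/t$. For $v\in\mathcal F_{-1/t}$, stationarity of $u^+$ therefore yields
\[
2(u^+,v-u^+)_\theta=\sum_i\lambda_i^+\bigl(g_i(u^+)-g_i(v)\bigr)\ge0 .
\]
Thus Theorem~\ref{thm:rate} applies to $u^+$, and the triangle inequality gives the claim.
\end{proof}

\begin{remark}
If the subproblem tolerances in \cite[Algorithm~2.4]{KKMWW} tend to zero, its iterates converge and its error measure tends to zero \cite[Proposition~2.7, Corollary~2.9]{KKMWW}. The test in Corollary~\ref{cor:ALM} is then passed after finitely many iterations.
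\end{remark}

\section{Saturation of the denoising model}\label{sec:lower}

\subsection{Systems containing all translates}

The rate in $H^\theta$ does not improve beyond $s=s_*$. The reason is that the minimizer gains by fitting the noise in thin slabs parallel to the faces of large cubes.

\begin{theorem}\label{thm:sat}
Let Assumption~\ref{ass} hold with $\hat u\equiv1$ and $n\ge t^{1/(3+4\theta)}$. For all $d\ge1$ and $\theta\ge0$, with high probability,
\[
\norm{\bar u-\hat u}_\theta^2\ge(\log t)^{-C}\,t^{-(2+2\theta)/(3+4\theta)} .
\]
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:noise} and Proposition~\ref{prop:feas} with $s:=s_*$. Let $\delta:=t^{-1/(3+4\theta)}$. Since $2s_*+d=2\gamma_*(3+4\theta)$, we have $\delta=h^{2\gamma_*}$ and
\[
r:=t^{-(2+2\theta)/(3+4\theta)}=h^{2(s_*-\theta)}=\sigma h^{\gamma_*}=\sigma\delta^{1/2}=\sigma^2\delta^{-1-2\theta}\ge\sigma^2 .
\]

\emph{Step 1: On one scale, the lower constraints are almost active on average.} Let $\beta_*:=\min_{\ell\in S}\beta_\ell^-(1)$ be attained at $\ell_*$. By Lemma~\ref{lem:width} and Assumption~\ref{ass}(b), $c\sigma\le\beta_*\lesssim\sigma$ and $1/\ell_*\lesssim1$. Choose $\ell_0=L^{-C}\le\ell_*$ such that $\beta_*\le\epsilon\min(\sigma_\ell,1)$ for $\ell\le\ell_0$. For $B\in\mathcal B$ with $\ell\ge\ell_0$, Lemmas~\ref{lem:noise} and~\ref{lem:width}(a),(b) give
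\begin{equation}\label{eq:large}
|\xi'_B|+|\beta_\ell^-(Z_B)-\beta_\ell^-(1)|\le r':=L^Cr ,
\end{equation}
and $2r'\le\beta_*$ for large $t$.

We claim that $v:=\tilde Z-\beta_*+r'$ is feasible. For $\ell\le\ell_0$, this follows from Proposition~\ref{prop:feas}. For $\ell\ge\ell_0$, \eqref{eq:large} gives $-\beta_\ell^-(Z_B)\le(v-Z)_B\le0$. Hence $\norm{\bar u}_\theta\le\norm v_\theta$. We have $\norm u_\theta^2=1+2(u-1,1)+\norm{u-1}_\theta^2$ for all $u$, as well as $\norm{v-1}_\theta^2\lesssim r$ and $(\tilde Z,1)=(Z,1)$. It follows that
\[
(\bar u-Z,1)+\beta_*\lesssim r .
\]
With $A:=A_{\ell_*}$, feasibility of $\bar u$ and \eqref{eq:large} now show that
\begin{equation}\label{eq:q}
q:=A(\bar u-Z)+\beta_*+r'\quad\text{satisfies}\quad q\ge0,\quad(q,1)\lesssim r .
\end{equation}

\emph{Step 2: The averaged noise is rough.} Let $R$ be a deterministic integer with $\delta^{-1/2}\le R\le\delta^{-1}/5$. Let $P$ project onto the frequencies $\pm ke_1$ with $R\le k\le2R$, and put $\psi:=AP\xi$. On these frequencies, the symbol of $A$ has modulus $\lesssim1/R$. Thus \eqref{eq:bern} and a union bound over the pixels give
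\begin{equation}\label{eq:psi}
\norm\psi_\infty\lesssim\sigma R^{-1/2}+\sigma^2\lesssim\sigma R^{-1/2}
\end{equation}
with high probability. On the other hand, \eqref{eq:symbol} and $\ell_*\le\frac12$ yield
\[
\norm\psi_0^2\ge(\pi R)^{-2}X,\qquad X:=\sum_{k=R}^{2R}\sin^2(\pi\ell_*k)\,|\F\xi(ke_1)|^2 .
\]
We have $\mathbb EX\ge\sigma^2(R/2-1/\sin(\pi\ell_*))\ge\sigma^2R/4$. All cumulants of a Poisson variable equal its mean, and $4R<n$. Hence the covariance of $|\F\xi(ke_1)|^2$ and $|\F\xi(k'e_1)|^2$ is $\sigma^4\one_{k=k'}+\sigma^6$, so that $\operatorname{Var}X=o(\sigma^4R^2)$. By Chebyshev's inequality, $\norm\psi_0^2\ge c\sigma^2/R$ with high probability.

\emph{Step 3: The reconstruction has to fit this noise.} Let $e:=\bar u-\hat u$. Since $\psi$ has mean zero, $(q,\psi)=(APe,\psi)-\norm\psi_0^2$. By \eqref{eq:q} and \eqref{eq:psi},
\[
|(q,\psi)|\le(q,1)\norm\psi_\infty\le L^{C_1}r\sigma R^{-1/2}=L^{C_1}(R\delta)^{1/2}\sigma^2/R,
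\]
where $C_1$ does not depend on $R$. For $R:=\lfloor L^{-2C_1-1}\delta^{-1}\rfloor$, this is at most $\frac12\norm\psi_0^2$. Thus $\norm{APe}_0\ge\frac12\norm\psi_0\ge c\sigma R^{-1/2}$, which implies $\norm{Pe}_0^2\gtrsim\sigma^2R$. Finally,
\[
\norm e_\theta^2\ge R^{2\theta}\norm{Pe}_0^2\gtrsim\sigma^2\delta^{-1-2\theta}=r .\qedhere
\]
\end{proof}

\begin{remark}
For $d\le4+6\theta$, the exponents in Theorems~\ref{thm:rate} and~\ref{thm:sat} match at $s=s_*$ and $\tau=\theta$. For $\theta=0$, the limiting rate $t^{-2/3}$ is, up to logarithms, the one known for least squares under a bound on the Hardy--Krause variation \cite{FGS21}.
\end{remark}

\subsection{Sparse systems}

We call a deterministic system $\mathcal B'$ of cubes \emph{sparse} if, for each $\rho>0$, every pixel lies in at most $L^M$ cubes of $\mathcal B'$ with side in $(\rho,2\rho]$. Dyadic cubes are sparse, and so are unions of polylogarithmically many shifted dyadic systems. Assumption~\ref{ass}(b) plays no role in the next result.

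\begin{theorem}\label{thm:sparse}
Let Assumption~\ref{ass} hold with $\hat u(x):=1+\frac12\cos(2\pi x_1)$ and $t^{1/(d+1)}\le n\le t^{1/d}$. Let $u'$ solve \eqref{eq:VPD} with $\mathcal B$ replaced by a sparse system $\mathcal B'$. Then, with high probability,
\[
\norm{u'-\hat u}_0^2\ge(\log t)^{-C}\,t^{-2s/(2s+d)}\qquad\text{for }s:=2\theta+1 .
\]
\end{theorem}
\begin{proof}
Let $h:=t^{-1/(2s+d)}$ and $e:=u'-\hat u$. Call $B\in\mathcal B'$ active if $u'_B$ is an endpoint of $I_B$, and let $\nu$ be the number of active cubes of side at most $h$. Since $n^d\le t$, we have $\sigma_\ell\le1$. By the second part of Proposition~\ref{prop:feas}, each of these $\nu$ cubes satisfies $|e_B|\ge\epsilon\sigma_\ell$, and hence $(e^2,\one_B)\ge\epsilon^2\sigma^2$. There are $O(L)$ dyadic scales, so sparsity gives $\nu\sigma^2\lesssim\norm e_0^2$. If $\nu\ge(3h)^{-d}/20$, then $\norm e_0^2\gtrsim\sigma^2h^{-d}=h^{2s}$, as claimed.

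Suppose that $\nu<(3h)^{-d}/20$. Let $\rho$ be the largest multiple of $1/n$ not exceeding $hL^{-M-1}$. The lower bound on $n$ ensures $n\rho\to\infty$. Cover $G$, up to volume $O(\rho)$, by disjoint cubic cells of side $\rho$. Discard each cell on which the indicator of some active cube is not constant. Active cubes of side at most $h$ remove volume at most $\nu(3h)^d<1/20$. For $i\ge0$, the system has at most $L^M(2^ih)^{-d}$ cubes with side in $(2^ih,2^{i+1}h]$, and each removes volume at most $C\rho(2^ih)^{d-1}$. Together, these remove at most $CL^M\rho/h=o(1)$. Thus the remaining cells inside the slab $\{\frac18\le x_1\le\frac38\}$ have total volume at least $1/10$. Let $\mathcal C$ be the set of their centers.

Fix a smooth, even, nonzero function $\chi\ge0$ with support in $(-\frac12,\frac12)^d$, and put
\[
\psi(x):=\sum_{z\in\mathcal C}\frac{x_1-z_1}\rho\,\chi\Bigl(\frac{x-z}\rho\Bigr).
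\]
This function sums to zero on each cell, and hence on each active cube. Small multiples of $\pm\psi$ can therefore be added to $u'$ without losing feasibility, which shows $(u',\psi)_\theta=0$. The derivative of $\cos(2\pi x_1)$ is less than $-1$ on the slab, so
\[
(e,\psi)_\theta=-(\hat u,\psi)_\theta=-2^{\theta-1}\bigl(\cos(2\pi x_1),\psi\bigr)\ge c\rho .
\]
For each fixed integer $k\ge0$, the $k$-th difference quotients of $\psi$ are $O(\rho^{-k})$, whence $\norm\psi_k=O(\rho^{-k})$. Interpolation gives $\norm\psi_{2\theta}\le C\rho^{-2\theta}$. From $(e,\psi)_\theta\le\norm e_0\norm\psi_{2\theta}$, we conclude $\norm e_0\ge c\rho^{1+2\theta}\gtrsim h^s$.
\end{proof}

The image in Theorem~\ref{thm:sparse} satisfies \eqref{eq:smooth} for every $s$. For $d\ge2$, the range in Theorem~\ref{thm:rate} extends strictly beyond $2\theta+1$. With the same data, objective, and thresholds, the system of all translates therefore outperforms each sparse system by a power of $t$.

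\section{Concluding remarks}\label{sec:end}

Under Assumption~\ref{ass}, for $d\le4+6\theta$, and on sufficiently fine grids, we have determined the largest smoothness to which variational Poisson denoising adapts in the norm of its objective. Dyadic side lengths are enough to reach it, whereas thinning the positions to a sparse system worsens the $L^2$-exponent when $d\ge2$. For the parameters $d=2$ and $\theta=0.01$ of \cite{KKMWW}, we have $s_*\approx2.01$, while sparse systems saturate at $1.02$ at the latest.

Several questions remain open. For $\theta>0$, Theorem~\ref{thm:sat} concerns the $H^\theta$-norm, and the $L^2$-rate might continue to improve beyond $s_*$. For $d>4+6\theta$, our bounds do not match, because a nonnegative averaging kernel has approximation order at most two. We have not optimized the powers of $\log t$, which depend on $s$. Finally, our proofs use periodicity as well as positivity and continuity of the image, so boundaries, regions of zero intensity, and edges are not covered.

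\end{document}
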